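# Sign-changing step sizes make Popov's iterative scheme strongly convergent for smooth unconstrained equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient-type methods converge weakly in Hilbert spaces, and norm convergence is usually obtained by adding an anchor, a regularization term or a hybrid projection. We show that, for smooth unconstrained problems, it is enough to change the step sizes. We study Popov's scheme for $F(u)=0$ with separate update and extrapolation steps. If $F$ is Lipschitz continuous, continuously differentiable and quasi-monotone, and has a Minty solution, then a self-adaptive rule makes the scheme stop at a solution or converge in norm to one. The rule uses no Lipschitz constant, its steps tend to zero, and some update steps are negative. For monotone operators with a Lipschitz derivative, steps prescribed from bounds on the problem constants give norm convergence of the evaluation points with residual $O(\sqrt{\log n/n})$. We also construct one $C^\infty$ convex function and one starting point for which norm convergence to a solution fails for all bounded non-negative steps. When the two step sequences coincide, it fails for all non-negative steps, bounded or not.

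**Keywords:** equilibrium problem; Popov's method; strong convergence; non-monotonic step size rule; negative step sizes; quasi-monotone operator

**Mathematics Subject Classification:** 47J25, 47H05, 47J05, 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a non-empty closed convex set and $f$ a bi-function with $f(v,v)=0$. The *equilibrium problem* asks for

$$p\in C\quad\text{with}\quad f(p,v)\ge0,\ \ \forall\,v\in C.\tag{EP}$$

We treat the unconstrained case $C=\mathcal H$. If $f(u,\cdot)$ is convex and has gradient $F(u)$ at $u$, then (EP) is the equation $F(p)=0$. We write $S$ for its solution set and use the following hypotheses:

(F1) $F$ is *quasi-monotone*: $\langle F(u),v-u\rangle>0\Longrightarrow\langle F(v),v-u\rangle\ge0$;

(F2) $F$ is Lipschitz continuous with constant $L$;

(F3) $F$ is Gâteaux differentiable, and $u\mapsto F'(u)h$ is continuous for every $h\in\mathcal H$;

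(F4) there is a *Minty solution*, that is, a point $p$ with $\langle F(v),v-p\rangle\ge0$ for all $v\in\mathcal H$.

The operator is *pseudo-monotone* if the implication in (F1) also holds with "$\ge$" in its premise. In that case $S$ is the set of Minty solutions, so it is closed and convex, and (F4) only says that $S\ne\emptyset$.

Popov's variant [16] of the extragradient method [13] evaluates $F$ once per iteration. With update steps $\chi_n$ and extrapolation steps $\gamma_n$, it reads

$$\begin{cases}v_0=u_0,\\ u_{n+1}=u_n-\chi_nF(v_n),\\ v_{n+1}=u_{n+1}-\gamma_{n+1}F(v_n).\end{cases}\tag{1.1}$$

The usual choice is $\gamma_n=\chi_n$. It includes the unconstrained forward-reflected-backward method [14] and, when every other step is zero, the extragradient method.

Rehman et al. [17] gave a non-monotonic self-adaptive rule for a Popov-type method and proved weak convergence for pseudo-monotone equilibrium problems. For $C=\mathcal H$, $f(u,v)=\langle F(u),v-u\rangle$ and $u_0=v_0$, their algorithm is (1.1) with bounded positive steps. More recent work has shown how much step sizes can achieve. They can adapt to local Lipschitz constants [15, 18] and accelerate extragradient and optimistic methods on biaffine problems [21]. If negative values are allowed, they can also make gradient descent-ascent converge [19].

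Norm convergence has been obtained in a different way, by changing the iteration. The standard devices are anchoring [9], regularization [5] and hybrid projections [3, 20]. Counterexamples for the gradient flow [2], the proximal point method [4, 8] and alternating projections [10] suggest that such a change is needed. This leads to the question: *"Can non-monotonic step sizes alone turn the weak convergence of Popov's scheme into strong convergence?"*

For smooth unconstrained problems and bounded steps, the answer depends on whether negative steps are allowed. Our contributions are as follows.

- Under (F1)–(F4), a self-adaptive rule makes (1.1) stop at a solution or converge strongly to one (Theorem 3.3). No weak continuity is assumed, and $L$ is not used. For pseudo-monotone $F$, the parameters control the distance between the limit and the solution nearest to $u_0$.
- For monotone Lipschitz operators with a Lipschitz derivative, steps prescribed from bounds on the problem constants make $\{v_n\}$ converge strongly with residual $O(\sqrt{\log n/n})$ (Theorem 3.4). Up to the logarithm, this is the rate of the constant-step method [6, 7].
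- On a single $C^\infty$ convex minimization problem, no bounded non-negative steps give strong convergence to a solution. Neither do arbitrary non-negative steps with $\gamma_n=\chi_n$ (Theorem 3.7). In particular, the weak convergence in [17] cannot be improved.

To our knowledge, Theorem 3.3 is the first strong convergence result for (1.1) that covers all solvable smooth monotone Lipschitz equations in Hilbert space.

The idea is that a point $z$ and a number $\lambda\ge0$ determine an anchor $x=z+\lambda F(z)$, so the anchor need not appear in the iteration. We increase $\lambda$ and move $z$ so that $x$ hardly changes. The convergence of this regularization path is classical [5], and its differential equation is of the Newton type studied in [1]. Replacing Jacobian-vector products by differences of operator values is familiar from Newton–Krylov methods [12]. Our observation is that (1.1) performs this computation by itself when its steps are suitably chosen.

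Section 2 collects auxiliary lemmas, and Section 3 contains the algorithm and the three theorems. Section 4 treats equilibrium and fixed point problems. Section 5 gives two illustrations.

## 2. Preliminaries

We write $P_S$ for the metric projection onto $S$ when $S$ is non-empty, closed and convex. Where $F(u)\neq0$, put

$$N(u)=F(u)/\|F(u)\|.$$

Under (F2), we have

$$\|N(y)-N(z)\|\le\frac{2\|F(y)-F(z)\|}{\|F(z)\|}\le\frac{2L\|y-z\|}{\|F(z)\|}.\tag{2.1}$$

**Lemma 2.1.** *Every sequence of the form $v_{n+1}=v_n-a_nF(v_n)+\gamma_nF(v_{n-1})$, with real coefficients and $\gamma_0=0$, is generated by* (1.1) *with $\chi_n=a_n-\gamma_{n+1}$.*

*Proof.* Put $u_0=v_0$ and $u_n=v_n+\gamma_nF(v_{n-1})$ for $n\ge1$. □

Part (ii) of the next lemma uses the Cauchy argument of hybrid projection methods [3, 20].

**Lemma 2.2.** *Assume* (F1). *Let $x_k=z_k+\lambda_kF(z_k)$ with $\lambda_k\ge0$, and let $r_k=\|x_k-z_k\|$.*

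(i) *Every Minty solution $p$ satisfies $\|z_k-p\|^2+r_k^2\le\|x_k-p\|^2$.*

(ii) *If $\{x_k\}$ converges strongly and $\{r_k\}$ converges, then $\{z_k\}$ converges strongly.*

*Proof.* Expanding the square shows that

$$\langle F(z_k),z_k-y\rangle\ge0\ \Longrightarrow\ \|z_k-y\|^2+r_k^2\le\|x_k-y\|^2.$$

This gives (i). Given $k$ and $l$, condition (F1) implies $\langle F(z_k),z_k-z_l\rangle\ge0$, possibly after exchanging the two indices. Hence

$$\|z_k-z_l\|^2\le(\|x_k-x_l\|+r_l)^2-r_k^2.$$

The right-hand side tends to zero as $k,l\to\infty$. □

The inequality in part (ii) below is the known first-order condition for quasi-monotonicity [11].

**Lemma 2.3.** *Assume* (F1)–(F3). *Let $F(z)\neq0$, $b=N(z)$ and $D=N'(z)$.*

(i) *If $z_k\to z$, $h_k\to h$ and $0<\delta_k\to0$, then $\big(N(z_k+\delta_kh_k)-N(z_k)\big)/\delta_k\to Dh$.*

(ii) *The range of $D$ lies in $b^\perp$, and $\langle Dh,h\rangle\ge0$ for all $h\in b^\perp$.*

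*Proof.* Since $\|F'(u)\|\le L$, condition (F3) makes $(u,h)\mapsto F'(u)h$ jointly continuous. The same holds, where $F(u)\ne0$, for

$$N'(u)h=\frac{F'(u)h-\langle N(u),F'(u)h\rangle N(u)}{\|F(u)\|}.$$

Integration along the segment from $z_k$ to $z_k+\delta_kh_k$ gives (i). The formula also gives the statement about the range.

For $h\perp b$, put $y_\pm=z\pm th$. Both $\langle N(y_-),y_+-y_-\rangle$ and $\langle N(y_+),y_--y_+\rangle$ equal $-2t^2\langle Dh,h\rangle+o(t^2)$. By (F1) they cannot both be positive, so $\langle Dh,h\rangle\ge0$. □

For an integer $K\ge2$, let $m=K^2$ and define the coefficients $c_i=c_i(K)$ by

$$q_K(\zeta)=\frac1K\sum_{l=0}^{m-1}\Big(1-\frac{1+\zeta}{K}\Big)^l=\sum_{i=0}^{m-1}c_i(-\zeta)^i.\tag{2.2}$$

Note that $c_0=1-(1-1/K)^m>1/2$.

**Lemma 2.4.** *Let $\|b\|=1$. Let $A$ be a bounded linear operator with range in $b^\perp$ and $\langle Ah,h\rangle\ge0$ on $b^\perp$. Then $(I+A)q_K(A)b\to b$ as $K\to\infty$.*

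*Proof.* Put $B=I-(I+A)/K$, so that $b-(I+A)q_K(A)b=B^mb$. Let $\varrho=(1-1/K)^{1/2}$ and $K\ge1+\|A\|^2$. The subspace $b^\perp$ is invariant under $B$, and on it

$$\|Bh\|^2\le\Big(\big(1-\tfrac1K\big)^2+\tfrac{\|A\|^2}{K^2}\Big)\|h\|^2\le\varrho^2\|h\|^2.$$

From $Bb=\varrho^2b-Ab/K$ we obtain

$$B^mb=\varrho^{2m}b-\frac1K\sum_{l=0}^{m-1}\varrho^{2(m-1-l)}B^lAb.$$

Therefore $\|B^mb\|\le(1+K\|A\|)\varrho^{K^2-1}\to0$. □

## 3. Main results

The following rule groups the iterations of (1.1) into cycles. For $j\ge1$, let $K_j=2+a$, where $2^a$ is the largest power of two dividing $j$. Then $K_j\le2+\log_2j$, and each integer $K\ge2$ occurs infinitely often among the $K_j$.

---

**Algorithm 1** (Popov's scheme with self-adaptive sign-changing steps)

**Step 0:** Choose $u_0=v_0\in\mathcal H$, $\mu\in(0,1)$ and $\varepsilon\in(0,1]$. Set $n=0$, $r=0$ and $j=1$. STOP whenever an evaluation of $F$ returns zero.

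**Step 1:** Put $z=v_n$, $K=K_j$, $m=K^2$ and $\beta=\min\{1,\|F(z)\|^2\}$. With $c_i$ from (2.2), $\tau_{-1}=0$ and $0^0=1$, define

$$\tau_i=c_{m-1-i}\,(r/\beta)^{m-1-i},\qquad\alpha_i=\delta(\tau_i-\tau_{i-1}),\qquad0\le i<m,$$

where $\delta>0$ is determined by

$$\sum_{i=0}^{m-1}|\alpha_i|=s:=\frac{\varepsilon2^{-j}\beta}{1+r}.$$

**Step 2:** Let $\beta_0=\beta_m=0$ and $\beta_1=\dots=\beta_{m-1}=\beta$. Perform $m$ iterations of (1.1) with

$$\chi_{n+i}=\frac{\alpha_i+\beta_i-\beta_{i+1}}{\|F(v_{n+i})\|},\qquad\gamma_{n+i+1}=\frac{\beta_{i+1}}{\|F(v_{n+i})\|},\qquad0\le i<m.$$

**Step 3:** Put $z^+=v_{n+m}$. If

$$\|z^++(r+\delta)N(z^+)-z-rN(z)\|\le\mu\delta,\tag{3.1}$$

set $r:=r+\delta$. Otherwise set $j:=j+1$. In both cases set $n:=n+m$ and return to **Step 1**.

---

Since $\sum_i|\tau_i-\tau_{i-1}|\ge\tau_{m-1}=c_0>1/2$, the number $\delta$ is well defined and $\delta\le2s$. The test (3.1) only influences later step sizes, and no iterate is rejected. The value $F(z^+)$ is reused in the next cycle, so there is one evaluation per iteration.

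We call a cycle *successful* if (3.1) holds. In the analysis we use the constant

$$\Lambda=\sum_{j\ge1}2^{-j}(1+2L)^{K_j^2},$$

which is finite because $K_j\le2+\log_2j$.

**Lemma 3.1.** *Assume* (F2). *In every completed cycle, the points $y_i=v_{n+i}$ satisfy*

$$y_{i+1}=z-\sum_{l=0}^{i}\alpha_lN(y_l)-\beta\big(N(y_i)-N(z)\big),\qquad0\le i<m.\tag{3.2}$$

*Moreover, $\|y_i-z\|\le\varepsilon\Lambda\beta$ and $\|u_{n+i}-y_i\|\le\beta$ for $0\le i\le m$, and*

$$\|z^++rN(z^+)-z-rN(z)\|\le\varepsilon2^{-j}(1+2L)^m.\tag{3.3}$$

*Proof.* Since $\beta_m=0$, every cycle begins with $u_n=v_n=z$. For $0\le i\le m-2$, Step 2 gives

$$u_{n+i+1}=z+\beta N(z)-\sum_{l=0}^i\alpha_lN(y_l),\qquad y_{i+1}=u_{n+i+1}-\beta N(y_i).$$

The last iteration gives $y_m=u_{n+m}=u_{n+m-1}-(\alpha_{m-1}+\beta)N(y_{m-1})$. This proves (3.2) and the bound on $\|u_{n+i}-y_i\|$.

Because $\beta\le\|F(z)\|$, relations (2.1) and (3.2) yield $\|y_{i+1}-z\|\le s+2L\|y_i-z\|$. Hence

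$$\|y_i-z\|\le(1+2L)^{m-1}s\le\varepsilon\Lambda\beta.$$

The left-hand side of (3.3) is at most $(1+2Lr/\beta)\|z^+-z\|$. Since $1+2Lr/\beta\le(1+2L)(1+r)/\beta$, inequality (3.3) follows. □

Let $z_k,r_k,j_k$ be the values of $z,r,j$ at the beginning of cycle $k\ge0$. Put $x_k=z_k+r_kN(z_k)$, so that $x_0=u_0$.

**Lemma 3.2.** *Assume* (F1), (F2) *and* (F4), *and suppose that Algorithm 1 does not stop. Then $r_k\to r^*<\infty$, and $x_k\to x^*$ and $z_k\to z^*$ in norm. For every Minty solution $p$,*

$$\|x^*-u_0\|\le\frac{\mu\|u_0-p\|+\varepsilon\Lambda}{1-\mu}.\tag{3.4}$$

*Proof.* In a successful cycle, $\|x_{k+1}-x_k\|\le\mu(r_{k+1}-r_k)$. In an unsuccessful cycle, $\|x_{k+1}-x_k\|$ is bounded by (3.3). There is at most one unsuccessful cycle for each value of $j$. Consequently,

$$\sum_{i<k}\|x_{i+1}-x_i\|\le\mu r_k+\varepsilon\Lambda.\tag{3.5}$$

Lemma 2.2(i) now gives

$$r_k\le\|x_k-p\|\le\|u_0-p\|+\mu r_k+\varepsilon\Lambda.$$

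Thus the non-decreasing sequence $\{r_k\}$ is bounded by $(\|u_0-p\|+\varepsilon\Lambda)/(1-\mu)$. By (3.5), the sequence $\{x_k\}$ converges and (3.4) holds. Lemma 2.2(ii) shows that $\{z_k\}$ converges. □

**Theorem 3.3.** *Assume* (F1)–(F4). *Then Algorithm 1 either stops at a point of $S$, or generates sequences $\{u_n\}$ and $\{v_n\}$ that converge strongly to the same point $z^*\in S$. In the latter case $\chi_n\to0$ and $\gamma_n\to0$, and if $F$ is also pseudo-monotone, then*

$$\|z^*-P_S(u_0)\|\le\frac{\mu\operatorname{dist}(u_0,S)+\varepsilon\Lambda}{1-\mu}.\tag{3.6}$$

*Proof.* Suppose that the algorithm does not stop, and take the limits from Lemma 3.2. Assume for a contradiction that $F(z^*)\ne0$. Then the values of $\beta$ converge to some $\beta^*>0$.

*Case 1: $\{j_k\}$ is eventually constant.* All late cycles are successful and use the same $K$. The numbers $\tau_i$ converge, and $s$ has a positive limit. Hence $\delta$ has a positive limit, which contradicts the boundedness of $\{r_k\}$.

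*Case 2: $j_k\to\infty$.* Put $b=N(z^*)$ and $D=N'(z^*)$. By Lemmas 2.3(ii) and 2.4, there is an integer $K\ge2$ with

$$\|b-(I+r^*D)q_K(r^*D)b\|<\mu.\tag{3.7}$$

Every value of $j$ has an unsuccessful cycle, so infinitely many unsuccessful cycles use this $K$. Along these cycles, $\delta\to0$ and

$$\tau_i\to\tau_i^*:=c_{m-1-i}(r^*/\beta^*)^{m-1-i}.$$

Subtract $z$ from (3.2), divide by $\delta$ and apply Lemma 2.3(i). Induction on $i$ shows that $(y_i-z)/\delta\to h_i$, where

$$h_0=0,\qquad h_{i+1}=-\tau_i^*b-\beta^*Dh_i.$$

This recursion is Horner's rule, and it gives

$$h_m=-\sum_{l=0}^{m-1}\tau^*_{m-1-l}(-\beta^*D)^lb=-q_K(r^*D)b.$$

Using Lemma 2.3(i) once more, we find

$$\frac{z^++(r+\delta)N(z^+)-z-rN(z)}{\delta}\longrightarrow b+(I+r^*D)h_m.$$

By (3.7), the limit has norm less than $\mu$. So all late cycles of this subsequence satisfy (3.1), although they are unsuccessful.

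Both cases are impossible, and therefore $F(z^*)=0$. Hence $\beta\to0$, and Lemma 3.1 gives $u_n\to z^*$ and $v_n\to z^*$. In all late cycles,

$$\|F(y_i)\|\ge\|F(z)\|-L\varepsilon\Lambda\|F(z)\|^2\ge\tfrac12\|F(z)\|.$$

The numerators in Step 2 have absolute value at most $2\beta$. The steps therefore have absolute value at most $4\|F(z)\|$, which tends to zero.

Finally, let $F$ be pseudo-monotone. Lemma 2.2(i) gives $\|x^*-z^*\|=r^*\le\|x^*-p\|$ for all $p\in S$, so $z^*=P_S(x^*)$. Since $P_S$ is nonexpansive, (3.6) follows from (3.4). □

For monotone operators with a Lipschitz derivative, the steps can be fixed in advance and a rate is available. The next result concerns the evaluation points $v_n$ only, and its steps are unbounded.

**Theorem 3.4.** *For all $L,M,R>0$ there are real sequences $\{\chi_n\}$ and $\{\gamma_n\}$, depending only on $L,M,R$, with the following property. Let $F$ be monotone and $L$-Lipschitz, with an $M$-Lipschitz Fréchet derivative and a zero $p$ such that $\|u_0-p\|\le R$. Then the sequence $\{v_n\}$ in* (1.1) *converges strongly to a point of $S$, and*

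$$\|F(v_n)\|\le C_0R\max\{L,MR\}\sqrt{\frac{\log n}{n}},\qquad n\ge2,$$

*where $C_0$ is an absolute constant.*

*Proof.* Replace $F$ by $u\mapsto F(Ru)/(R\max\{L,MR\})$ and rescale the steps. We may then assume that $L=M=R=1$. Put

$$\delta=\frac1{20},\qquad\lambda_k=k\delta,\qquad\xi_k=\frac1{100(k+1)^3},\qquad z_0=u_0.$$

In cycle $k$, write $\lambda=\lambda_{k+1}$, $b=F(z_k)$, $D=F'(z_k)$ and $w=(I+\lambda D)^{-1}b$.

*Construction of cycle $k$.* Let $T=\log(1/\xi_k)$, $m=\lceil e^2(1+\lambda)T\rceil$ and $d_i=\int_0^Te^{-t}t^i/i!\,dt$. Monotonicity gives $\|e^{-t\lambda D}\|\le1$ for $t\ge0$. From $(I+\lambda D)^{-1}=\int_0^\infty e^{-t}e^{-t\lambda D}dt$ and Taylor's formula,

$$\Big\|(I+\lambda D)^{-1}-\sum_{i<m}d_i(-\lambda D)^i\Big\|\le e^{-T}+\frac{(\lambda T)^m}{m!}\le2\xi_k.\tag{3.8}$$

For $s\in(0,1]$, start from $y_{-1}=y_0=z_k$ and set

$$g_i=d_{m-1-i}F(y_i)+\frac\lambda s\big(F(y_i)-F(y_{i-1})\big),\qquad 0\le i<m,$$

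$$y_{i+1}=y_i-sg_i\quad(i<m-1),\qquad z_{k+1}=y_m=y_{m-1}-\delta g_{m-1}.$$

The difference term vanishes for $i=0$. By Lemma 2.1, the concatenation of these cycles is an instance of (1.1).

Suppose that $\|b\|\le2$. Induction gives $y_i=z_k+O(s)$ and $g_i=d_{m-1-i}b-\lambda Dg_{i-1}+O(s)$ for $0\le i<m$, where $g_{-1}=0$ and the constants depend only on $k$. Hence

$$g_{m-1}=\sum_{i<m}d_i(-\lambda D)^ib+O(s).$$

By (3.8) and $\delta\|b\|\le1/10$, we can fix $s$, depending only on $k$, such that

$$\|z_{k+1}-(z_k-\delta w)\|\le\xi_k,\qquad\|y_i-z_k\|\le\xi_k\quad(i<m).\tag{3.9}$$

*Motion of the anchor.* Put $x_k=z_k+\lambda_kF(z_k)$, $r_k=\|x_k-z_k\|$ and $e_k=\|x_{k+1}-x_k\|$. We prove by induction that $\sum_{i<k}e_i\le1$.

If this holds for $k$, Lemma 2.2(i) gives $r_k\le2$ and $\|b\|\le\|z_k-p\|\le2$. Thus (3.9) applies. For $\hat z=z_k-\delta w$, we have

$$\hat z+\lambda F(\hat z)-x_k=\lambda\big(F(\hat z)-b+\delta Dw\big).$$

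Therefore

$$e_k\le\tfrac12\lambda\delta^2\|w\|^2+(1+\lambda)\xi_k.\tag{3.10}$$

Let $\hat r=\|x_k-\hat z\|=\|\lambda_kb+\delta w\|$. Since $\langle b,w\rangle\ge\|w\|^2$, we obtain

$$r_k^2+\lambda\delta\|w\|^2\le\hat r^2\le9.$$

In particular, (3.10) gives $e_k\le1$, and so $r_{k+1}\le\|x_{k+1}-p\|\le3$. Also $r_{k+1}\ge\hat r-e_k-\xi_k$, whence

$$\lambda\delta\|w\|^2\le r_{k+1}^2-r_k^2+6(e_k+\xi_k).$$

Substitution in (3.10) yields

$$34e_k\le r_{k+1}^2-r_k^2+(46+40\lambda)\xi_k\le r_{k+1}^2-r_k^2+(k+1)^{-2}.\tag{3.11}$$

Summing gives $\sum_{i\le k}e_i\le11/34$, which completes the induction.

*Convergence and rate.* The sequence $\{x_k\}$ has finite length and so converges. By (3.11), the bounded sequence $r_k^2+\sum_{i<k}(i+1)^{-2}$ is non-decreasing, so $\{r_k\}$ converges. Lemma 2.2(ii) shows that $\{z_k\}$ converges. Its limit lies in $S$, because $\|F(z_k)\|=r_k/\lambda_k\le40/k$ for $k\ge1$.

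By (3.9), $\{v_n\}$ has the same limit, and $\|F(v_n)\|=O(1/(k+1))$ during cycle $k$. The first $k+1$ cycles contain $O((k+1)^2\log(k+2))$ iterations, and the rate follows. □

We now turn to non-negative steps. As in the examples of Baillon [2] and Hundal [10], we turn the iterate through infinitely many coordinate planes while losing little of its norm. To handle all step sequences at once, we add a coordinate that switches off each stage after it has been used.

Fix a non-decreasing $C^\infty$ function $\sigma$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Let $J\ge2$ be an integer, $\theta=\pi/(2J)$ and $\kappa,\eta\in(0,1)$. For positive weights $w_l$ and $z=(x,y,g)\in\mathbb R^3$, define

$$G(z)=\sum_{l=1}^Jw_l\,\sigma(\langle a_l,z\rangle)\,a_l+w_{J+1}\,\sigma(g+\eta)\,(0,0,1),\qquad a_l=(\sin l\theta,-\cos l\theta,\kappa).\tag{3.12}$$

This field is the gradient of a convex function. It is bounded together with all its derivatives, and it vanishes at $(0,0,-\eta)$.

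**Lemma 3.5.** *For each $\eta\in(0,1)$ there are a field $G$ of the form* (3.12) *and numbers $T,d>0$ with the following property. For every $\rho\in[1/2,2]$, the solution of $z'=-G(z)$, $z(0)=(\rho,0,0)$, satisfies*

$$x(t)\ge0\quad(t\ge0),\qquad|y(T)-\rho|<\eta,\qquad|x(T)|+\kappa g(T)<-d.$$

*Proof.* Let $p_0=(\rho,0,0)$. For $1\le l\le J+1$, let $p_l$ be the projection of $p_{l-1}$ onto the half-space on which the $l$th term of (3.12) vanishes. In the limiting case $\kappa=0$,

$$p_l=\rho\cos^l\theta\,(\cos l\theta,\sin l\theta,0),\qquad l\le J.$$

In this case $\langle a_l,p_{l-1}\rangle>0$ for $1\le l\le J$, and $\langle a_i,p_l\rangle<0$ for $1\le i<l\le J$.

Choose $J$ with $1-\cos^J\theta<\eta/4$. The points $p_0,\dots,p_J$ are proportional to $\rho$ and continuous in $\kappa$. Hence we can fix $\kappa>0$ such that the strict inequalities persist and, for all $\rho$, the point $p_J=(\bar x,\bar y,\bar g)$ satisfies

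$$|\bar y-\rho|<\eta/2,\qquad-\eta/2<\bar g\le0,\qquad\bar x=-\kappa\bar g.$$

Then $p_{J+1}=(\bar x,\bar y,-\eta)$. For every $l\le J+1$, the first $l-1$ terms of (3.12) vanish on the segment $[p_{l-1},p_l]$.

We claim that, for every $l\le J+1$ and $\nu>0$, there are weights $w_1,\dots,w_l$ and a time at which the flow of the first $l$ terms has carried $p_0$ to within $\nu$ of $p_l$, for all $\rho$. This is trivial for $l=0$.

For the induction step, choose weights and a time $T'$ for $l-1$ and $\nu/3$. By monotonicity, adding the $l$th term changes the position at time $T'$ by at most $2w_lT'$. Choose $w_l$ so that this is at most $\nu/3$. The trajectory of the enlarged field that starts at $p_{l-1}$ runs along $[p_{l-1},p_l]$. It is within $\nu/3$ of $p_l$ after a time $T''$ independent of $\rho$. The flow is nonexpansive, so the claim holds at time $T'+T''$.

Apply the claim with $l=J+1$ and $\nu<\kappa\eta/8$, and put $d=\kappa\eta/4$. This gives the two inequalities at time $T$. Finally, $y'\ge0$ and $g'\le0$, so $y\ge0\ge g$ along the trajectory. Thus $x'=0$ whenever $x\le0$, which proves $x\ge0$. □

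For the rest of this section, put $t_n=\sum_{k<n}\chi_k$, $\gamma_0=0$ and $\varphi(t)=t/\log_2(t+2)$. The function $\varphi$ is increasing, with $\varphi(t)\le t$ and $\varphi(t)=o(t)$ as $t\to\infty$.

For $s\ge1$, let $G_s,\kappa_s,T_s,d_s$ be given by Lemma 3.5 with $\eta_s=2^{-s-2}$. On $\ell^2\oplus\ell^2$, with coordinates $(x_s)$ and $(g_s)$, let $G_s$ act in the coordinates $(x_s,x_{s+1},g_s)$.

**Lemma 3.6.** *For every $Q\ge1$ there are numbers $\epsilon_s>0$, which can be taken below any prescribed positive bounds, with the following property. Apply* (1.1) *to $F_Q=\sum_s\epsilon_sG_s$, starting with $x_1=1$ and all other coordinates zero. If $t_n\to\infty$ and*

$$0\le\chi_n,\gamma_n\le Q+\varphi(t_n),\qquad\forall\,n,\tag{3.13}$$

*then neither $\{u_n\}$ nor $\{v_n\}$ converges strongly.*

*Proof.* Let $n_0=0$, and let $n_s$ be the first index with $t_n\ge T_s/\epsilon_s$. By (3.13), $t_{n_s}\le2T_s/\epsilon_s+Q$.

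We use tolerances $\omega_s\in(0,\min\{1,T_s\})$. How small they must be will depend only on the data of stages $s-1$ and $s$ from Lemma 3.5. Since $\varphi(t)=o(t)$, we can choose $\epsilon_1,\epsilon_2,\dots$ successively so small that every step sequence under consideration satisfies

$$\epsilon_s\max_{n\le n_s}\{\chi_n,\gamma_n\}\le\omega_s,\qquad\epsilon_st_{n_{s-1}}\le\omega_s,\qquad\sum_{i>s}\epsilon_i\sup\|G_i\|\le\omega_s\epsilon_s.\tag{3.14}$$

Call stage $i$ *closed* at a point if $|x_i|+\kappa_ig_i<-d_i$ and $x_{i+1}>-d_i$ there. At such a point, only the last term of (3.12) can be non-zero. Hence $G_i$ has only a $g_i$-component, and this component is non-negative.

We prove by induction on $s$ that stages $1,\dots,s$ are closed at $u_{n_s}$ and $v_{n_s-1}$, and that

$$|x_{s+1}-1|\le\sum_{i\le s}\eta_i\le\tfrac14\quad\text{at }u_{n_s}\text{ and at }v_{n_s}.\tag{3.15}$$

For $s=0$ only (3.15) is asserted, and it is clear. Assume the statement for $s-1$. Let $\rho$ be the $x_s$-coordinate of $u_{n_{s-1}}$, and write $z(\cdot)$ for the coordinates $(x_s,x_{s+1},g_s)$.

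Let $n_{s-1}\le n\le n_s$, and suppose that stages $1,\dots,s-1$ are closed at $v_k$ for $n_{s-1}-1\le k<n$. Then $u_n$ and $v_n$ have the same coordinates $x_1,\dots,x_{s-1}$ as $u_{n_{s-1}}$. Their coordinates $g_1,\dots,g_{s-1}$ are no larger, since the steps are non-negative. By (3.14),

$$\begin{aligned}z(u_{n_{s-1}})&=(\rho,0,0)+O(\omega_s),\\ z(v_k)&=z(u_k)+O(\omega_s)&&(n_{s-1}\le k\le n),\\ z(u_{k+1})&=z(u_k)-\epsilon_s\chi_k\big(G_s(z(u_k))+O(\omega_s)\big)&&(n_{s-1}\le k<n),\end{aligned}$$

with constants depending only on $G_s$.

This is a perturbed Euler method with mesh at most $\omega_s$, on a time interval of length at most $T_s+1$. By Gronwall's inequality, $z(u_n)$ and $z(v_n)$ lie within $O(\omega_s)$ of the trajectory in Lemma 3.5 at time $\epsilon_s(t_n-t_{n_{s-1}})$. The constant depends only on $G_s$ and $T_s$. That trajectory has a non-negative first coordinate. For $s\ge2$ and small $\omega_s$, we therefore have $x_s>-d_{s-1}$ at $u_n$ and $v_n$. The earlier stages are thus closed at these points, and the argument continues up to $n=n_s$.

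For $n=n_s-1$ and $n=n_s$, the time in question is $T_s+O(\omega_s)$. The inequalities at time $T_s$ in Lemma 3.5 are strict, and $\rho$ ranges over a compact interval. For small $\omega_s$ they show that stage $s$ is closed at $u_{n_s}$ and $v_{n_s-1}$, and that (3.15) holds. The induction is complete.

A strongly convergent sequence in $\ell^2\oplus\ell^2$ has uniformly small tails. This is incompatible with (3.15). □

**Theorem 3.7.** *There are a separable Hilbert space $\mathcal H$, a point $u_0\in\mathcal H$ and a $C^\infty$ convex function on $\mathcal H$ whose gradient $F$ has the following properties. It has a zero, it is sequentially weak-to-norm continuous, and each of its derivatives is bounded. If $\chi_n,\gamma_n\ge0$ for all $n$, and either*

(a) *$\gamma_n=\chi_n$ for all $n\ge1$, or*

(b) *both sequences are bounded,*

*then neither $\{u_n\}$ nor $\{v_n\}$ in* (1.1) *converges strongly to a zero of $F$.*

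*Proof.* We take the orthogonal direct sum of two families of operators.

The first family consists of $u\mapsto2^{-Q}F_Q(2^Qu)$ for $Q=1,2,\dots$, with the starting point of Lemma 3.6 multiplied by $2^{-Q}$. Each has a zero of norm at most $2^{-Q}$. We choose the $\epsilon_s$ so small that the $s$th term of the $Q$th operator, and its derivatives up to order $Q+s$, are bounded by $2^{-Q-s}$.

The second family is one-dimensional. For integers $j\ge1$ and $0\le i\le4(j+2)$, put

$$\nu_j=\frac{2^{-j}}{j^2},\qquad\ell_j=\frac{2^j}{j+2},\qquad b_j=\frac{\nu_j\ell_j}{2},\qquad E_{j,i}(x)=-\nu_j+(\nu_j+2^{-j/2})\,\sigma\Big(\frac{x}{b_j}-i\Big),$$

and start at $x=0$. The function $E_{j,i}$ is non-decreasing. It equals $-\nu_j$ for $x\le ib_j$ and $2^{-j/2}$ for $x\ge(i+1)b_j$. It therefore has a zero in $[0,3/j^2]$, and these zeros form a square-summable family. Its derivative of order $q\ge0$ is $O(2^{-j/2}j^{3q})$, with a constant depending only on $q$ and $\sigma$.

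Thus $F$ is a series of gradients of convex functions, each depending on finitely many coordinates. The series converges uniformly, and so does each differentiated series. The stated properties of $F$ follow. The iteration acts separately in each summand, and we distinguish three cases.

*Case 1: $\{t_n\}$ is bounded.* Then $\{\gamma_n\}$ is bounded under either (a) or (b). Choose $j$ with $t_n+\gamma_n\le2^j$ for all $n$, and let $i=4(j+2)$. In coordinate $(j,i)$ we have $u_n=\nu_jt_n$ and $v_n=\nu_j(t_n+\gamma_n)$. Both are at most $\nu_j2^j$, whereas every zero of $E_{j,i}$ exceeds $ib_j=\nu_j2^{j+1}$.

*Case 2: $t_n\to\infty$ and* (3.13) *holds for some $Q$.* Lemma 3.6 applies to the $Q$th summand. Together with Case 1, this settles (b).

*Case 3: $t_n\to\infty$,* (a) *holds, and $\chi_n>\varphi(t_n)$ infinitely often.* Take such an $n$ with $2^j\le t_n<2^{j+1}$ and $j\ge1$. Then $\chi_n\ge\ell_j$. Let $i=\lceil2t_n/\ell_j\rceil\le4(j+2)$.

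In coordinate $(j,i)$, induction gives $u_k=\nu_jt_k$ and $v_k=\nu_jt_{k+1}$ for $1\le k\le n$, because all evaluation points before $v_n$ are at most $\nu_jt_n\le ib_j$. However,

$$v_n\ge\nu_jt_n+2b_j\ge(i+1)b_j.$$

Hence, in this coordinate,

$$v_{n+1}\le u_{n+1}=\nu_jt_n-\chi_n2^{-j/2}\le2-\frac{2^{j/2}}{j+2}.$$

Since $j$ can be arbitrarily large, both sequences are unbounded. □

The operator in Theorem 3.7 is fixed before the steps are chosen. The theorem therefore covers every self-adaptive, line search or random rule whose steps are non-negative and satisfy (a) or (b). This operator also satisfies (F1)–(F4), so Theorems 3.3 and 3.7 give the following statement.

**Corollary 3.8.** *There is a rule with bounded real steps under which* (1.1) *stops at a solution or converges strongly to one, for every operator satisfying* (F1)–(F4) *and every starting point. No rule with bounded non-negative steps has this property.*

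## 4. Applications

We first return to (EP). A bi-function is *pseudo-monotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$. The weak upper semicontinuity assumed in [17] is not needed below.

**Corollary 4.1.** *Let $C=\mathcal H$, let $f$ be pseudo-monotone, and let* (EP) *have a solution. Suppose that each $f(u,\cdot)$ is convex with gradient $F(u)$ at $u$, and that $F$ satisfies* (F2) *and* (F3). *Then Algorithm 1 stops at a solution of* (EP) *or converges strongly to one.*

*Proof.* By convexity, the solutions of (EP) are the zeros of $F$. If $\langle F(u),v-u\rangle\ge0$, then $f(u,v)\ge0$, and hence $\langle F(v),u-v\rangle\le f(v,u)\le0$. Thus $F$ is pseudo-monotone, and Theorem 3.3 applies. □

**Remark 4.1.** A closed affine subspace $C$ reduces to this case by translation, with gradients taken along $C$.

A mapping $\mathcal T:\mathcal H\to\mathcal H$ is a *pseudo-contraction* if $\langle\mathcal Tu-\mathcal Tv,u-v\rangle\le\|u-v\|^2$ for all $u,v$. Nonexpansive mappings and strict pseudo-contractions are examples.

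**Corollary 4.2.** *Let $\mathcal T$ be a Lipschitz pseudo-contraction that satisfies* (F3) *and has a fixed point. Then Algorithm 1 with $F=I-\mathcal T$ stops at a fixed point of $\mathcal T$ or converges strongly to one.*

*Proof.* The operator $I-\mathcal T$ is monotone and satisfies (F1)–(F4). □

## 5. Illustrations

**Example 5.1.** The shortest cycle has $K=2$, $m=4$ and $(c_0,c_1,c_2,c_3)=(15,11,5,1)/16$. Apart from the normalizing factors $1/\|F(v_{n+i})\|$, its update and extrapolation steps are

$$(\alpha_0-\beta,\ \alpha_1,\ \alpha_2,\ \alpha_3+\beta)\qquad\text{and}\qquad(\beta,\ \beta,\ \beta,\ 0).$$

Since $\sum_i|\alpha_i|\le\beta/2$, the cycle begins with a negative update step and ends with a positive one.

**Example 5.2.** On $L^2(0,1)$, let $F(u)=Au+\psi\circ u-b$. Here $A$ is bounded, linear and monotone, $b\in L^2(0,1)$, and $\psi$ is a non-decreasing $C^1$ function with a bounded derivative. By dominated convergence, $F'(u)h=Ah+\psi'(u)h$ is continuous in $u$ for fixed $h$. Hence Theorem 3.3 applies whenever $F$ has a zero, although $F$ need not be Fréchet differentiable.

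**Remark 5.1.** Both positive theorems rely on differences of operator values at very close points and are statements in exact arithmetic. We report no numerical experiments and claim no practical advantage over anchored methods.

## 6. Conclusions

For Lipschitz, continuously differentiable, quasi-monotone equations with a Minty solution, step sizes alone make Popov's scheme strongly convergent. For monotone operators with a Lipschitz derivative, prescribed steps give strong convergence of the evaluation points at the classical residual rate, up to a logarithm. Among bounded step sequences, negative steps are necessary, even for smooth convex minimization.

We have not settled whether differentiability can be dropped or whether general convex constraints can be included. It also remains open whether two different non-negative step sequences can suffice when they are allowed to be unbounded.
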